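# Bayes Free Energy of Vandermonde Matrix-Type Models of Growing Width and the Range of Validity of the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Singular model selection approximates the Bayes free energy of a network with $H$ hidden units by $\lambda_H\log n$, where $\lambda_H$ is the learning coefficient and $n$ is the sample size. This approximation is known to hold for fixed $H$. We determine the leading term of the free energy when $H$ and $n$ tend to infinity together, with $H\le n$. We treat three-layered networks without biases, with fixed numbers of outputs and of inputs $N$, and with an analytic activation whose Taylor coefficients decay regularly. The noise and the output weights are Gaussian, the inputs and the hidden weights range over cubes, and the true function is a fixed finite network. The leading term is the value of a variational problem for a single hidden unit. For the hyperbolic tangent, it is $\lambda_H\log n$ if $H\ll(\log n)^{N+1}$, and it is the much smaller Gaussian process value if $H\gg(\log n)^{N+1}$. For entire activations such as the error function, we obtain a closed formula throughout, with a phase transition at an explicit width of order $(\log n/\log\log n)^{N+1}$.

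**Keywords:** learning coefficient; Bayes free energy; Vandermonde matrix-type singularity; wide neural network; phase transition

## 1. Introduction

Bayesian model selection compares marginal likelihoods, and learning coefficients are computed in order to approximate them. The candidate networks are usually allowed to grow with the data, so we need to know for which sizes the approximation is correct.

Let $(x_j,y_j)_{j=1}^n$ be independent samples from $q(x)q(y|x)$. For a learning model $p(y|x,w)$ with prior $\varphi(w)$, the normalized average free energy is

$$F=-E\log\int\prod_{j=1}^n\frac{p(y_j|x_j,w)}{q(y_j|x_j)}\,\varphi(w)\,dw .$$

It equals the sum of the average Bayes generalization errors at the sample sizes $0,\dots,n-1$. For a fixed analytic model containing the true distribution, Watanabe [1,2] proved, under standard conditions, that $F=\lambda\log n+O(\log\log n)$. The learning coefficient $\lambda$ is a log canonical threshold, and it supplies the penalty in the singular Bayesian information criterion of Drton and Plummer [3].

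For three-layered networks with $N$ inputs, $H$ hidden units and $M$ outputs, the relevant singularities are of Vandermonde matrix type. Their thresholds $\lambda_H$ were found for $N=1$ in [4,5], and for $H\le4$ by Aoyagi [6], whose paper is our starting point. Upper bounds appear in [7–9]. Watanabe [10] derived $\lambda_H=O(H^{N/(N+1)})$, and concluded that learning the hidden weights is much more efficient than fixing them at random, even in wide networks. These results let $n\to\infty$ first.

If $H\to\infty$ first, the normalized prior becomes a Gaussian process [11]. For analytic kernels on compact sets, the log determinant that governs its free energy is bounded by a power of $\log n$; see [12,13] for the Gaussian kernel. The two orders of limits therefore give different answers.

In this paper, we treat the joint limit $H\to\infty$, $H\le n$. Under the assumptions of Section 4.1, we prove the following.

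1. The free energy is asymptotic to the value of a variational problem over subsets of the parameter space of one hidden unit.
2. There is a critical width $H_c$. If $H/H_c\to0$, then $F\sim\lambda_H\log n$. If $H/H_c\to\infty$, then $F$ is asymptotic to the Gaussian process value and $F=o(\lambda_H\log n)$. For tanh, $H_c$ has order $(\log n)^{N+1}$.
3. For entire activations, the whole transition is explicit, and it ends exactly at $H/H_c=1$.
4. For the zero true function, learning the hidden weights reduces $F$ by an unbounded factor if $H/H_c\to0$. It gives no gain to leading order if $H/H_c\to\infty$.

Our upper bounds follow Watanabe [7,10], who integrates out the output weights and confines the hidden weights to a small ball. A similar balance occurs for Gaussian processes with a random bandwidth [14]. The main task is the lower bound, which must cover every configuration of hidden units. Resolution of singularities gives no control of the constants as $H$ grows, so we use a subconfiguration of maximal volume instead, as in the theory of Fekete points and in matrix approximation [15]. Integrals of negative powers of determinants also occur in Berman's work on Kähler geometry [16]. The noise is controlled by a moment method of Barvinok [17].

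Section 2 expresses the log canonical threshold through a Gram determinant. Section 3 contains the general theorems, Section 4 the results for networks, and Section 5 our conclusions. The remaining proofs are in Appendix A.

## 2. Log Canonical Threshold

Let $\mu$ be a probability measure on a Borel set $W\subset\mathbb R^N$. A *unit* is a bounded Borel map $\Phi$ from $W$ to a separable real Hilbert space. For $b=(b_1,\dots,b_h)\in W^h$, let $G(b)$ be the Gram matrix of the vectors $\Phi(b_i)$, and set

$$\delta(b)=\sqrt{\det G(b)}=\|\Phi(b_1)\wedge\dots\wedge\Phi(b_h)\| .$$

The empty tuple has $\delta=1$. We write $b_S$ for the subtuple indexed by $S$.

**Definition 1.** For $b\in W^H$ and real $M>0$, define

$$D(b)=\tfrac12\log\det(1+nG(b)),\qquad \bar F=-\log\int e^{-MD(b)}\,d\mu^H(b).$$

Expansion in principal minors gives

$$e^{2D(b)}=\sum_{S\subset\{1,\dots,H\}}n^{|S|}\delta(b_S)^2. \tag{1}$$

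For integer $M$, consider the Kullback function $K(a,b)=\frac12\sum_{k=1}^M\|\sum_ia_{ki}\Phi(b_i)\|^2$. Then $e^{-\bar F}$ is the average of $e^{-nK}$ over standard normal $a_{ki}$ and $b\sim\mu^H$. Diagonalizing $G(b)$ shows that restricting $a$ to a ball changes this average by a factor bounded independently of $n$. Thus, for the analytic units of Section 4 and fixed $H$, the log canonical threshold of $K$ satisfies [2]

$$\lambda_H=\lim_{n\to\infty}\bar F/\log n. \tag{2}$$

**Definition 2.** For a Borel set $\Omega\subset W$ and $\ell\in\mathbb R$, define

$$\mathcal E(\Omega,\ell)=\sup\{h\ell+\log\delta(b):h\ge0,\ b\in\Omega^h\},$$

$$\Lambda_H(\ell)=\inf_{\mu(\Omega)>0}\Big\{H\log\frac1{\mu(\Omega)}+M\mathcal E(\Omega,\ell)\Big\}.$$

Both are non-negative and non-decreasing in $\ell$. The first term in $\Lambda_H$ is the prior cost of putting all hidden weights in $\Omega$. The second is the cost of then making the output smaller than about $e^{-\ell}$.

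Throughout the paper, we set

$$L=\tfrac12\log(nH),\qquad \Gamma=\tfrac M2\log\det(1+nHT),\qquad T=\int\Phi\otimes\Phi\,d\mu .$$

We call $\Gamma$ the *Gaussian process value*, since $HT$ is the prior covariance of each output. Jensen's inequality, the concavity of $\log\det$, and the Fredholm expansion $\det(1+zT)=\sum_h\frac{z^h}{h!}\int\delta^2d\mu^h$ give, in this order,

$$\bar F\le M\int D\,d\mu^H\le\Gamma\le M\mathcal E(W,L)+\tfrac M2 . \tag{3}$$

## 3. Main Theorems

The first theorem holds at every width and sample size, and it requires no smoothness of the unit.

**Theorem 1** (Method for reducing to one unit). *Assume $\Lambda_H(L)<\infty$, and set*

$$L'=L-\frac{\Lambda_H(L)}{MH}-\Big(\frac32+\frac1M\Big)\log(H+1).$$

*Then*

$$\Lambda_H(L')-1\le\bar F\le\Lambda_H(L)+\frac M2 .$$

**Proof.** For $b\in\Omega^H$, Equation (1) gives

$$e^{2D(b)}\le e^{2\mathcal E(\Omega,L)}\sum_SH^{-|S|}\le e^{2\mathcal E(\Omega,L)+1}.$$

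Restricting the integral to $\Omega^H$ proves the upper bound.

For the lower bound, set $\eta=(\log H+\Lambda_H(L)/H)/M$ and $\ell=\frac12\log n-\eta$. Then $L'\le\ell-\log(H+1)$. For $p\in W^h$ with $h\le H$, define

$$V(p)=\max_Se^{\ell|S|}\delta(p_S)\ge1 .$$

Let $\Omega(p)$ be the set of $\beta\in W$ for which

$$\Phi(\beta)=\sum_{j=1}^h\gamma_j\Phi(p_j)+v\quad\text{with } |\gamma_j|\le1,\ \|v\|\le e^{-\ell}.$$

The exterior product of $k$ such vectors expands into at most $(H+1)^k$ terms. Each non-zero term has norm at most $\delta(p_S)e^{-\ell(k-|S|)}\le e^{-\ell k}V(p)$ for some $S$. Hence $\mathcal E(\Omega(p),L')\le\log V(p)$. Since $V(p)\ge1$, it follows that

$$\mu(\Omega(p))^{H-h}V(p)^{-M}\le e^{-(1-h/H)\Lambda_H(L')}. \tag{4}$$

Given $b\in W^H$, choose $S$ maximizing $e^{\ell|S|}\delta(b_S)$. For $i\notin S$, write $\Phi(b_i)=\sum_{j\in S}\gamma_j\Phi(b_j)+v$, with $v$ orthogonal to these $\Phi(b_j)$. Adding $i$ to $S$ multiplies $\delta$ by $\|v\|$, and exchanging $j$ for $i$ multiplies it by at least $|\gamma_j|$. By maximality, $b_i\in\Omega(b_S)$. Moreover, (1) gives $e^{D(b)}\ge e^{\eta|S|}V(b_S)$.

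We sum over the possible sets $S$, and integrate first over the $b_i$ with $i\notin S$. By (4),

$$e^{-\bar F}\le\sum_{h=0}^H\binom Hhe^{-M\eta h}e^{-(1-h/H)\Lambda_H(L')}=\big(e^{-M\eta}+e^{-\Lambda_H(L')/H}\big)^H .$$

Because $e^{-M\eta}\le H^{-1}e^{-\Lambda_H(L')/H}$, the right side is at most $e^{1-\Lambda_H(L')}$. $\square$

**Lemma 1.** *Let $\Phi'=U\Phi+v$, where $U$ is linear, $\|U\|\le A$, and $\|v(\beta)\|\le Ae^{-\ell}$ on $W$. Then*

$$\mathcal E_{\Phi'}(\Omega,\ell-\log 2A)\le\mathcal E_\Phi(\Omega,\ell).$$

**Proof.** The exterior product of $h$ values of $\Phi'$ on $\Omega$ has $2^h$ terms, each of norm at most $A^he^{-\ell h}e^{\mathcal E_\Phi(\Omega,\ell)}$. $\square$

The next theorem says that, for Vandermonde determinants, no set is much more degenerate than a cube of the same measure.

**Theorem 2** (Vandermonde determinants on a set of given measure). *Let $W=[-R,R]^N$, and let $\mu$ have a bounded density. Let $\mathcal I$ be a finite set of multi-indices that is invariant under permutations of the $N$ coordinates. If $s\ge0$ and $\mu(\Omega)\ge e^{-Ns}$, then*

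$$\sup_{b_i\in\Omega}\log\big|\det(b_i^I)_{1\le i\le\#\mathcal I,\ I\in\mathcal I}\big|\ge-\big(s+\log(1+s)+C\big)\sum_{I\in\mathcal I}|I|,$$

*where $C$ depends only on $N$, $R$ and $\mu$.*

**Proof.** Rescale $W$ to have side one, and write $|\cdot|$ for Lebesgue measure. Suppose that a function $0\le\phi\le1$ on a unit cube has integral $v>0$. Then $\int_{v/2}^1|\{\phi\ge\omega\}|\,d\omega\ge v/2$, so some $\omega\in[v/2,1]$ satisfies

$$\omega\,|\{\phi\ge\omega\}|\ge\frac{v}{2\log(2/v)} .$$

Apply this to the length of the fibers of $\Omega_N=\Omega$ in the last coordinate. Call the resulting number $\omega_N$ and the superlevel set $\Omega_{N-1}$. Repeat, and finally put $\omega_1=|\Omega_1|$. Over each point of $\Omega_{j-1}$, the fiber of $\Omega_j$ has length at least $\omega_j$. Inductively, each logarithm that occurs is $O(1+s)$. Therefore

$$\omega_1\cdots\omega_N\ge c\,e^{-Ns}(1+s)^{-N}. \tag{5}$$

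Pólya's inequality [18] states that a monic polynomial of degree $k$ has supremum norm at least $(\omega/4)^k$ on any real set of measure $\omega$. Order the monomials lexicographically, with the last variable most significant. By induction on $N$, a polynomial with leading term $\beta^I$ has supremum norm at least $\prod_j(\omega_j/4)^{I_j}$ on $\Omega$.

The determinant formed from the first $h$ monomials of $\mathcal I$ is a polynomial in $b_h$. Its leading coefficient is the determinant formed from the first $h-1$. Hence the supremum of the full determinant is at least $\prod_{I}\prod_j(\omega_j/4)^{I_j}$. By symmetry, $\sum_II_j=\frac1N\sum_I|I|$ for each $j$, and (5) completes the proof. $\square$

**Lemma 2.** *Let $v:\mathbb R^p\to\mathbb R^n$ be a non-zero polynomial map of degree at most $\nu$, where $\nu\ge2$. Let $\xi$ be standard normal in $\mathbb R^n$, and set $\zeta=\sup_{v(z)\ne0}|\langle\xi,v(z)\rangle|/|v(z)|$. Then $E\zeta^2\le Cp\log\nu$ for an absolute constant $C$.*

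**Proof.** Put $m=2p\lceil\log\nu\rceil$. The tensors $v(z)^{\otimes m}$ span a space of dimension $J\le\binom{m\nu+p}p\le e^{Cm}$. In the closure of the set of normalized values of $v$, choose $v_1,\dots,v_J$ so that the $v_j^{\otimes m}$ span the largest volume. Every other normalized tensor is a combination of these with coefficients in $[-1,1]$. Hence $\zeta^m\le\sum_j\langle\xi,v_j\rangle^m$. This gives $E\zeta^m\le Jm^{m/2}$, and so $E\zeta^2\le mJ^{2/m}$. $\square$

## 4. Main Results

### 4.1. Three-Layered Neural Network

Consider the model $y=f(x,w)+(\text{standard normal noise in }\mathbb R^M)$, where

$$f_k(x,w)=\sum_{i=1}^Ha_{ki}\,\sigma(b_i\cdot x),\qquad 1\le k\le M .$$

We fix $M$ and $N$, and we make the following assumptions.

**(H1)** The input density $q$ is supported on $X=[-1,1]^N$, where it is bounded below by a positive constant.

**(H2)** Under the prior, all $a_{ki}$ and $b_i$ are independent, and $a_{ki}$ is standard normal. Each $b_i$ has law $\mu$ on $W=[-R,R]^N$, with density between two positive constants.

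**(H3)** The true distribution has the same noise. Its regression function $f^*$ is a fixed network with $r\ge0$ hidden units and hidden weights in $W$.

**(H4)** The activation $\sigma$ is real analytic on $\mathbb R$, with Taylor series $\sum c_jz^j$ at zero. There are integers $Q\ge1$ and $m$, and a real $\alpha\ge0$, such that for all large $j$,

$$c_j=0\ \text{ if } j\not\equiv m \pmod Q,\qquad \log|c_j|=-\alpha j\log j+O(j)\ \text{ if } j\equiv m\pmod Q .$$

Under (H4), $\sigma$ is entire exactly when $\alpha>0$. Common activations have the following values.

| Activation | $Q$ | $\alpha$ |
|---|---|---|
| tanh, arctan, logistic, softplus, swish | 2 | 0 |
| erf, GELU | 2 | 1/2 |
| sin | 2 | 1 |
| exp | 1 | 1 |

The unit is $\Phi(\beta)=\sigma(\beta\cdot x)\in L^2(q)$.

### 4.2. Vandermonde Matrix-Type Singularities

Up to non-zero constants, the Taylor coefficients of $f_k$ in $x$ are the sums $\sum_ia_{ki}b_i^I$ with $c_{|I|}\neq0$. When these degrees are $1,Q+1,2Q+1,\dots$, the number $\lambda_H$ in (2) is the threshold $\lambda_0(\|A_{M,H}B^{(Q)}_{H,N}\|^2)$ of [6].

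Thus $\lambda_H$ is the learning coefficient for the zero function. The one for $f^*$ lies between $\lambda_H$ and $\lambda_H+r(M+N)/2$. Indeed, a non-zero target can only decrease the Gaussian integral over $a$, and $r$ units can be spent on $f^*$. This bounded difference does not affect the statements below.

### 4.3. Free Energy at Growing Width

Set

$$\kappa=\frac M{Q\,(N+1)!},\qquad H_c=\begin{cases}L^{N+1},&\alpha=0,\\[2pt] \kappa\Big(\dfrac L{\alpha\log L}\Big)^{N+1},&\alpha>0.\end{cases}$$

We consider any sequence of pairs $(n,H)$ such that

$$H\to\infty,\qquad H\le n,\qquad H/H_c\to\tau\in[0,\infty]. \tag{6}$$

The last condition can always be arranged by passing to a subsequence. We have $\frac12\log n\le L\le\log n$, and $L\sim\frac12\log n$ if $\tau<\infty$. Define

$$\vartheta=\min\{\tau,1\}^{1/(N+1)},\qquad g(\tau)=\vartheta^N(N+1-N\vartheta).$$

**Theorem 3.** *Assume (H1)–(H4) and (6). Then $F\sim\Lambda_H(L)$. Moreover, we have the following.*

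1. *If $\tau=0$, then $F\sim\lambda_H\log n$. The coefficients satisfy, as $H\to\infty$,*
$$\lambda_H\sim\frac{N+1}2\,\kappa^{1/(N+1)}H^{N/(N+1)} .$$
2. *If $\alpha=0$ and $\tau>0$, then $F$ lies between two positive multiples of $(\log n)^{N+1}$. If also $\tau=\infty$, then $F\sim\Gamma$.*
3. *If $\alpha>0$ and $\tau>0$, then*
$$F\sim g(\tau)\,\frac{\kappa L^{N+1}}{(\alpha\log L)^N}.$$
*If also $\tau\ge1$, then $F\sim\Gamma$.*

*In particular, $F=o(\lambda_H\log n)$ whenever $\tau=\infty$.*

For $\alpha>0$ and $\tau\le1$, the theorem gives the exact relative error of the usual approximation:

$$\frac F{\lambda_H\log n}\longrightarrow1-\frac N{N+1}\,\tau^{1/(N+1)} .$$

The function $g$ is continuously differentiable on $(0,\infty)$, and its second derivative jumps at $\tau=1$. The next theorem describes what changes there.

Following [10], let $F^{\rm fix}$ be the average free energy when the hidden weights are drawn from the prior and then kept fixed. Let $\Pi$ be the posterior of $(b_1,\dots,b_H)$ in the full model. The quantity $\mathcal K=E\,\mathrm{KL}(\Pi\|\mu^H)$ measures how far the data move the hidden weights from their prior.

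**Theorem 4.** *Assume (H1)–(H4), (6), and $f^*=0$. If $\alpha=0$, assume also that $\tau\in\{0,\infty\}$. Then*

$$\frac F{F^{\rm fix}}\to g(\tau),\qquad \frac{\mathcal K}F\to\frac{N(1-\vartheta)}{N+1-N\vartheta}.$$

So the hidden weights account for the fraction $N/(N+1)$ of the free energy when $\tau=0$, and for a vanishing fraction in the Gaussian process regime. Both theorems are proved in Appendix A.

**Example 1.** Let $M=N=1$ and $\sigma=\tanh$. If $H\to\infty$ and $H=o((\log n)^2)$, then $F\sim\frac12\sqrt H\log n$. This agrees with the exact value $\lambda_H=(H+k^2+k)/(4k+2)$, $k=\lfloor\sqrt H\rfloor$, of [4]. For $H=\lfloor\sqrt n\rfloor$, however, $F$ has order $(\log n)^2$, while $\lambda_H\log n$ has order $n^{1/4}\log n$.

**Example 2.** Let $M=N=1$ and $\sigma=\mathrm{erf}$. The transition is at $H\sim(\log n)^2/(2\log\log n)^2$. Under (6),

$$F\sim\begin{cases}\frac12\sqrt H\log n-\frac12H\log\log n,&\tau\le1,\\[3pt] \dfrac{(\log nH)^2}{8\log\log n},&\tau\ge1.\end{cases}$$

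## 5. Conclusions

We reduced the free energy of a wide network to a problem for one unit (Theorem 1), and we analyzed that problem for Vandermonde matrix-type models (Theorems 3 and 4). Under (H1)–(H4), the penalty $\lambda_H\log n$ is correct to leading order for widths well below a polylogarithmic critical value. Well above that value, it overstates the free energy by an unbounded factor.

For $\alpha=0$ and $0<\tau<\infty$, we have the variational formula and the order of $F$, but no closed expression for the constant. We have not treated biases, unbounded hidden weights, or growing input dimension. Our results concern the accumulated generalization error, and its value at a single sample size remains to be found.

## Appendix A

Constants $c,C>0$ depend only on the fixed data in (H1)–(H4). Set

$$\Xi=\min\{H,L^N\}\log L .$$

### A.1. Polynomial Approximation

The function $\sigma(\beta\cdot x)$ is holomorphic near $X\times W$. Truncating its Chebyshev series gives a polynomial $\tilde\sigma(x,\beta)$ of degree at most $d$ in each variable, where $L\le d\le CL$, such that

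$$|\sigma(\beta\cdot x)-\tilde\sigma(x,\beta)|\le n^{-3} \tag{A1}$$

on a fixed complex neighborhood of $X\times W$. A tilde marks quantities formed with $\tilde\sigma$.

The unit $\tilde\Phi$ takes values in a space of dimension $\rho=(d+1)^N=O(L^N)$, so $\tilde{\mathcal E}$ is $\rho$-Lipschitz in $\ell$. Applying Lemma 1 in both directions, we obtain, for $\ell\le L$,

$$|\mathcal E(\Omega,\ell)-\tilde{\mathcal E}(\Omega,\ell)|\le\rho,\qquad \mathcal E(W,L)=O(L^{N+1}). \tag{A2}$$

We also have $|D-\tilde D|\le1$. This is because the $H$ singular values involved change by at most $\sqrt{nH}\,n^{-3}$, and $z\mapsto\frac12\log(1+z^2)$ is 1-Lipschitz.

We need three facts about polynomials $\phi$ of degree at most $d$ in each of $N$ variables. The first two hold on either $X$ or $W$. They extend to Hilbert-valued polynomials by taking the inner product with a maximizing direction.

**(P1)** We have $\sup|\phi|\le Cd^N\|\phi\|_{L^2}$. If $z_1,\dots,z_h$ are independent with law $q$ or $\mu$, then, outside an event of probability at most $Cd^{2N}\exp(-chd^{-2N})$,

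$$\sum_i|\phi(z_i)|^2\ge chd^{-2N}\sup|\phi|^2\quad\text{for all }\phi .$$

To see this, divide the cube into congruent cells of side comparable to $cd^{-2}$. Markov's inequality $\sup|\partial_j\phi|\le Cd^2\sup|\phi|$ [19] gives $|\phi|\ge\frac12\sup|\phi|$ on one whole cell. By Chernoff's bound, every cell contains at least half its expected number of points outside the stated event.

**(P2)** If $W\setminus\Omega$ has relative Lebesgue measure at most $\varepsilon\le\frac12$, then

$$\sup_W|\phi|\le\exp\big(Cd\,\varepsilon^{1/(2N)}\big)\sup_\Omega|\phi| .$$

This is the Remez inequality of Brudnyi and Ganzburg [20].

**(P3)** If $1\le k\le d$ and $|I|\le k$, the coefficient of $x^I$ in $\phi$ has absolute value at most $e^{Nk}(d/k)^k\sup_X|\phi|$.

Indeed, Bernstein's growth inequality [19] gives $|\phi(z)|\le\exp(d\sum_j|z_j|)\sup_X|\phi|$ on $\mathbb C^N$. Now apply Cauchy's estimate with radius $k/d$.

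### A.2. Removing the Data

Let $Z=(\sigma(b_i\cdot x_j))_{j,i}$ be the $n\times H$ design matrix. Write the $k$-th output as $Y_k=f_k^*+\xi_k\in\mathbb R^n$. Integration over $a$ gives $F=-E\log\int e^{-\Psi(b)}d\mu^H$, where

$$\Psi(b)=\frac M2\log\det(1+Z^tZ)+\frac12\sum_{k=1}^M\Big(\min_{a\in\mathbb R^H}\{|Y_k-Za|^2+|a|^2\}-|\xi_k|^2\Big). \tag{A3}$$

**Lemma A1.** *There is a random variable $\Delta\ge0$, with $E\Delta=O(\Xi)$, such that $\Psi(b)\ge MD(b)-\Delta$ for all $b$. If $f^*=0$, then also $\Psi(b)\le MD(b)+\Delta$ for all $b$. Furthermore,*

$$F=\bar F+O(\Xi+L). \tag{A4}$$

**Proof.** We have $\|Z-\tilde Z\|\le n^{-2}$, so replacing $Z$ by $\tilde Z$ changes the first term of (A3) by $O(1)$. By (P1), outside an event of probability $O(e^{-\sqrt n})$, we have

$$cd^{-2N}n\tilde G(b)\le\tilde Z^t\tilde Z\le Cd^{2N}n\tilde G(b)$$

as quadratic forms, for all $b$. These matrices have rank at most $\min\{H,\rho\}$. Hence the first term of (A3) is $MD(b)+O(\Xi)$. On the exceptional event, both this term and $MD(b)$ are $O(H\log n)$, so that event contributes $O(1)$ to $E\Delta$.

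Next, condition on the inputs. Let $\zeta_k$ be the supremum in Lemma 2 for $\xi_k$ and the polynomial map $(a_0,a,b)\mapsto a_0f_k^*+\tilde Za$, with $\zeta_k=0$ if the map vanishes. The lemma gives $E\zeta_k^2\le CH\log L$. The image lies in a fixed space of dimension at most $\rho+1$, so also $E\zeta_k^2\le\rho+1$. Thus $E\zeta_k^2=O(\Xi)$. For all $a$ and $b$,

$$|\xi_k|^2-\zeta_k^2\le|Y_k-\tilde Za|^2\le(1+n^{-4})\big(|Y_k-Za|^2+|a|^2\big).$$

The $k$-th bracket in (A3) is therefore at least $-\zeta_k^2-n^{-4}|\xi_k|^2$. If $f^*=0$, taking $a=0$ shows that it is at most zero. This proves the bounds on $\Psi$, and hence $F\ge\bar F-O(\Xi)$.

For the reverse inequality, apply the Gibbs variational principle with the data-independent density proportional to $e^{-n\|f-f^*\|^2/2}\varphi$. It gives

$$F\le-\log\int e^{-n\|f(\cdot,w)-f^*\|^2/2}\varphi(w)\,dw .$$

Write $f=f'+f''$, where $f'$ consists of the first $r$ units, and use $\frac12\|f-f^*\|^2\le\|f'-f^*\|^2+\|f''\|^2$. The integral then factors. The first factor is at least $cn^{-r(M+N)/2}$, as we see by restricting to an $n^{-1/2}$-neighborhood of the true weights. By (1), the second is at least $\int\det(1+2nG)^{-M/2}d\mu^H$. By the rank bound for $\tilde G$, this is at least $e^{-\bar F-O(\Xi)}$. $\square$

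In Sections A.3 and A.4, all statements about $\bar F$ and $\Lambda_H$ hold for every fixed real $M>0$.

### A.3. The Problem for One Unit

**Lemma A2.** *For every $\varepsilon>0$, there is $B$ with the following property. Suppose that $s\ge0$, that $u=s+\alpha\log L$ lies in $[B,L/B]$, and that $L/2\le\ell\le L$. Then*

$$M\mathcal E(\Omega,\ell)\ge(1-\varepsilon)\,\kappa\ell^{N+1}/u^N\quad\text{if }\mu(\Omega)\ge e^{-Ns}, \tag{A5}$$

$$M\mathcal E(e^{-s}W,\ell)\le(1+\varepsilon)\,\kappa\ell^{N+1}/u^N. \tag{A6}$$

**Proof.** In this proof, $o(\cdot)$ refers to $B\to\infty$, uniformly in the other variables. Put $k=\lfloor\ell/u\rfloor$, which tends to infinity, and let $\mathcal I=\{I:|I|\le k,\ c_{|I|}\neq0\}$. There are $n_j=\binom{j+N-1}{N-1}\sim j^{N-1}/(N-1)!$ monomials of degree $j$. By (H4), $\#\mathcal I=O(k^N)$ and

$$\sum_{I\in\mathcal I}(\ell-u|I|)=(1+o(1))\frac{\ell^{N+1}}{Q\,(N+1)!\,u^N}. \tag{A7}$$

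For (A5), consider the vector of Taylor coefficients

$$\Phi'(\beta)=\Big(c_{|I|}\frac{|I|!}{I!}\beta^I\Big)_{I\in\mathcal I}.$$

Let $U$ project $L^2(q)$ orthogonally onto the polynomials of degree at most $d$ in each variable, and then extract the coefficients indexed by $\mathcal I$. By (P1) and (P3),

$$\|U\|\le A:=Cd^{2N}(Cd/k)^k .$$

After enlarging $C$, (A1) and Cauchy's estimate give $\|\Phi'-U\Phi\|\le2An^{-3}\le Ae^{-\ell}$. Also,

$$\log 2A=O(\log L+k\log u)=o(\ell).$$

For $I\in\mathcal I$, assumption (H4) gives $\log|c_{|I|}|\ge-C-|I|(\alpha\log L+C)$. Lemma 1 and Theorem 2 now yield

$$\mathcal E(\Omega,\ell)\ge\sum_{I\in\mathcal I}\Big(\ell-\log2A-C-|I|\big(u+\log(1+s)+C\big)\Big).$$

This sum differs from (A7) by $o(k^N\ell)$, which proves (A5).

For (A6), expand $\Phi(\beta)=\sum_jc_j(\beta\cdot x)^j$ for $\beta\in e^{-s}W$. The series converges, since either $\sigma$ is entire or $s\ge B$. Its $j$-th term lies in a fixed space of dimension $n_j$ and has norm at most $t_j=|c_j|(NRe^{-s})^j$.

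Expand an exterior product of $h$ such vectors. In a non-zero term, the degree $j$ occurs at most $n_j$ times. Thus $e^{h\ell}$ times the norm of the term with degrees $j_1,\dots,j_h$ is at most

$$\prod_{i=1}^h2^{-j_i-1}\prod_j\max\{1,2^{j+1}t_je^\ell\}^{n_j}.$$

Summing over the degrees gives

$$\mathcal E(e^{-s}W,\ell)\le\sum_{c_j\ne0}n_j\big(\ell+\log(2^{j+1}t_j)\big)_+ .$$

The terms with $j<k/u$ contribute $O((1+k/u)^N\ell)=o(k^N\ell)$. For $j\ge k/u$, we have $\log(L/j)\le\log(Cu^2)$, and so

$$\log(2^{j+1}t_j)\le-j(s+\alpha\log j-C)\le-(1-o(1))uj .$$

Applying (A7) with $(1-o(1))u$ in place of $u$ proves (A6). $\square$

### A.4. Proof of Theorem 3

**Step 1. Evaluation of $\Lambda_H$ when $\alpha>0$ or $\tau=0$.** Let

$$P=\min_{s\ge0}\Big\{NHs+\frac{\kappa L^{N+1}}{(s+\alpha\log L)^N}\Big\}.$$

The minimum is attained at $s_0=u_0-\alpha\log L$, where

$$u_0=\max\{L(\kappa/H)^{1/(N+1)},\ \alpha\log L\}.$$

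Here $u_0\to\infty$, $u_0=o(L)$, and $(\alpha\log L)/u_0\to\vartheta$. Put $P_1=\kappa L^{N+1}/u_0^N$. Then $Hu_0\ge P_1$, with equality if $s_0>0$. Consequently,

$$P_1\le P\le(N+1)P_1,\qquad P\sim(N+1-N\vartheta)P_1. \tag{A8}$$

We claim that

$$\Lambda_H(\ell)\sim P\quad\text{whenever }\ell\le L\text{ and }\ell\sim L. \tag{A9}$$

For the upper bound, take $\Omega=e^{-s_0}W$ and use (A6). The prior cost is zero if $s_0=0$. Otherwise it is $NHs_0+O(H)$, and $H=P_1/u_0=o(P)$.

For the lower bound, write $\mu(\Omega)=e^{-Ns}$. We may assume $NHs\le P$, so that $s\le2u_0$ and $u=s+\alpha\log L=o(L)$. If $u\ge B$, then (A5) shows that the total cost is at least $(1-\varepsilon-o(1))P$. For large $n$, the case $u<B$ occurs only if $\alpha=0$. We then apply (A5) with $s=B$, and obtain a cost of at least a positive multiple of $L^{N+1}$, which exceeds $P$. This proves (A9).

**Step 2. Evaluation of $\Lambda_H$ when $\alpha=0$ and $\tau>0$.** By (A2), $\Lambda_H(L)\le M\mathcal E(W,L)=O(L^{N+1})$. Take $B$ from Lemma A2 for $\varepsilon=\frac12$. If $\mu(\Omega)<e^{-NB}$, the prior cost is at least $NBH$. Otherwise, (A5) applies with $s=B$. Hence $\Lambda_H(L)$ has exact order $L^{N+1}$.

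If $\tau=\infty$, only sets with $\mu(W\setminus\Omega)=O(L^{N+1}/H)=o(1)$ matter in the infimum. For such sets, apply (P2) to each of the at most $\rho$ arguments of $\tilde\Phi(b_1)\wedge\dots\wedge\tilde\Phi(b_h)$. This gives $\tilde{\mathcal E}(\Omega,L)\ge\tilde{\mathcal E}(W,L)-o(\rho L)$. By (A2),

$$\Lambda_H(L)\sim M\mathcal E(W,L). \tag{A10}$$

**Step 3. Comparison of $\bar F$ with $\Lambda_H(L)$.** Suppose first that $H\le L^{3N+2}$, and apply Theorem 1. In the case of Step 1, $\Lambda_H(L)/H=O(u_0)=o(L)$, so $L'\sim L$. Then (A9) gives $\bar F\sim\Lambda_H(L)$. In the case of Step 2, $L-L'=O(\log L)$. Then (A2) and the Lipschitz bound give $\Lambda_H(L)-\Lambda_H(L')=O(L^N\log L)$, with the same conclusion.

Suppose next that $H>L^{3N+2}$. Apply (P1) to $b_1,\dots,b_H$. The exceptional set has $\mu^H$-measure at most $e^{-cL^{N+2}}$. Outside it, applying the sampling inequality in each argument gives, for $h\le\rho$,

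$$h!\sum_{|S|=h}\tilde\delta(b_S)^2\ge(cHd^{-2N})^h\sup_{W^h}\tilde\delta^{\,2}.$$

Since $h!\le\rho^h$, Equations (1) and (A2) yield $D(b)\ge\mathcal E(W,L)-O(L^N\log L)$. The exceptional set is negligible, because $D\ge0$ and $\mathcal E(W,L)=O(L^{N+1})$. Thus

$$\bar F\ge M\mathcal E(W,L)-O(L^N\log L)\ge\Lambda_H(L)-O(L^N\log L).$$

Steps 1 and 2 show that this error is $o(\Lambda_H(L))$. Together with the upper bound of Theorem 1, this gives $\bar F\sim\Lambda_H(L)$ again.

**Step 4. Conclusion.** By Steps 1 and 2, $\Lambda_H(L)$ is at least a positive multiple of

$$\min\{H^{N/(N+1)}L,\ L^{N+1}/(\log L)^N\}.$$

Since $\min\{H,L^N\}\le(HL)^{N/(N+1)}$ and $H\to\infty$, we have $\Xi+L=o(\Lambda_H(L))$. Hence $F\sim\bar F\sim\Lambda_H(L)$ by (A4).

If $\tau=0$, then (A8) and (A9) give

$$F\sim\bar F\sim\frac{N+1}2\kappa^{1/(N+1)}H^{N/(N+1)}\log n .$$

By (2), we can choose a sequence $n_H$ with $\tau=0$ along which $|\bar F/\log n_H-\lambda_H|\le1$. This identifies the asymptotics of $\lambda_H$ and proves part 1.

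Part 2 follows from Step 2, (A10) and (3).

For part 3, use (A8) and $P_1\sim\vartheta^N\kappa L^{N+1}/(\alpha\log L)^N$. If $\tau\ge1$, then (3) and (A6) with $s=0$ give $\bar F\le\Gamma\le(1+o(1))\bar F$.

Finally, if $\tau=\infty$, then $F$ has order $H_c^{N/(N+1)}L$, which is $o(\lambda_H\log n)$. $\square$

### A.5. Proof of Theorem 4

For fixed $t>0$, let $\bar F_t$ denote $\bar F$ with $M$ replaced by $tM$. Section A.4 shows that $\bar F_t/\bar F\to\chi(t)$, where

$$\chi(t)=t^{1/(N+1)}\ \text{ if }\tau=0,\qquad \chi(t)=\frac{t\,g(\tau/t)}{g(\tau)}\ \text{ if }\tau>0 .$$

In each case, $\chi$ is differentiable at $1$, and $\chi'(1)=1/(N+1-N\vartheta)$.

By Lemma A1,

$$F^{\rm fix}=E\int\Psi\,d\mu^H=M\int D\,d\mu^H+O(\Xi).$$

Jensen's inequality gives $M\int D\,d\mu^H\ge\bar F_t/t$. Letting $t\to0$ after the limit (6), we obtain $\limsup F/F^{\rm fix}\le g(\tau)$. If $\tau>0$, combine (3) with (A6) at $s=0$ when $\alpha>0$, and with (A10) when $\alpha=0$. This gives $F^{\rm fix}\le(1+o(1))F/g(\tau)$, and proves the first limit.

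For the second, put $J=M\,E\int D\,d\Pi$. The identity

$$-\log\int e^{-\Psi}d\mu^H=\mathrm{KL}(\Pi\|\mu^H)+\int\Psi\,d\Pi$$

and Lemma A1 give $\mathcal K+J=\bar F+O(\Xi)$. The Gibbs variational principle gives $\mathcal K+tJ\ge\bar F_t$. Therefore

$$(t-1)\,J/\bar F\ge\chi(t)-1-o(1).$$

Letting $t\to1$ from both sides shows that $J/\bar F\to\chi'(1)$. Hence $\mathcal K/F\to1-\chi'(1)$, which is the stated value. $\square$
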